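\documentclass{siamltex}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tp}{^{\sf T}}
\newcommand{\tmr}[2]{#1\bm{\cdot}(#2)}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\trace}{tr}

\newcounter{excntr}[section]
\renewcommand{\theexcntr}{\thesection.\arabic{excntr}}
\newenvironment{example}{\begin{trivlist}\refstepcounter{excntr}
\item[\hskip\labelsep\textsc{Example} \theexcntr.]}{\end{trivlist}}

\title{Best Rank-One Approximation of Nonnegative Tensors in
Quasi-Polynomial Time: Delocalized and Stable Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
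\maketitle

\begin{abstract}
The problem of finding the global optimum in the best rank-one
approximation of a nonnegative tensor is considered. The order is fixed,
the dimensions are at most $n$, and the tensor may be sparse. A
deterministic algorithm, built from power steps and diagonal scalings, is
shown to attain the spectral norm within any fixed relative error in
$\exp((\log n)^{O(1)})$ operations in two cases. In the first the solution
is delocalized: its unit vectors satisfy $n\|x\|_4^4=O(1)$. In the second
it is stable: it remains optimal when the Euclidean norm is replaced by a
weighted $p$-norm with a fixed $p<2$. For 3-tensors one delocalized vector
is enough, at the cost $\exp((\log n)^{O(\log\log n)})$. For arbitrary
nonnegative tensors the algorithm gives a quasi-polynomial approximation
scheme for norms induced by normalized $p$-norms, if an arbitrarily small
fixed change of the exponents is allowed. The results are applied to
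sequences of adjacency matrices and to tensors that are close to
reducible.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Low-rank approximation is a common tool for finding structure in large and
sparse nonnegative tensors. Eld\'en and Dehghan \cite{ed20} use best
rank-$(2,2,\lambda)$ approximations to partition a sequence of graphs, and
for several reducibility structures they assemble the solution from best
rank-one approximations of nonnegative blocks. For a tensor $\cA$ of order
$d$, the rank-one problem is equivalent to the maximization \cite{lmv00}
\begin{equation}\label{eq:sigma}
 \sigma(\cA)=\max_{\|x_1\|=\cdots=\|x_d\|=1}\tmr{\cA}{x_1,\ldots,x_d}.
\end{equation}
The theory in \cite{ed20} concerns the global optimum, whereas, as is
remarked there, a computed solution may be only a local one. For matrices
this difficulty is removed by Perron-Frobenius theory. Its generalization
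to tensors covers maximization over $p$-norm spheres with $p\geq d$
\cite{fg23,fgh13}, but not \eqref{eq:sigma}, which is NP-hard already for
nonnegative 3-tensors \cite{hl13}.

It is therefore natural to ask which properties of the \emph{solution} make
it possible to find it. We show that each of the following two is
sufficient. Here $n$ is the largest dimension, and $d$ and $\eps>0$ are
fixed.

\begin{description}
\item[\textbf{Delocalization.}] Each solution vector $x_j\in\RR^{n_j}$
satisfies $n_j\|x_j\|_4^4\leq M$, for a fixed $M$. This holds, e.g., for
the normalized indicator vector of a fixed fraction of the indices.
\item[\textbf{Stability.}] The solution remains a maximizer when the
Euclidean norm is replaced by a $p$-norm weighted by the solution, for a
fixed $p<2$ (Definition~\ref{def:stable}). The solution may then be
concentrated on a very small part of the tensor.
\end{description}

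In both cases we compute unit vectors with value at least
$(1-\eps)\sigma(\cA)$ in \emph{quasi-polynomial time}, i.e., in
$\exp((\log n)^{O(1)})$ operations (Theorems \ref{thm:deloc} and
\ref{thm:stable}). The tensor is not assumed to be dense or random. The
estimate behind the first case holds for every nonnegative tensor. Let
$N_p(\cA)$ be the maximum in \eqref{eq:sigma} with respect to the
normalized norms $(n_j^{-1}\sum_t|x(t)|^p)^{1/p}$. For any fixed
$1\leq p<p'<\infty$ we compute, in quasi-polynomial time, a number $V$ such
that
\begin{equation}\label{eq:intro-bi}
 (1-\eps)\,N_{p'}(\cA)\leq V\leq N_p(\cA),
\end{equation}
see Theorem \ref{thm:general}. No factor depending on $n$ appears in
\eqref{eq:intro-bi}.

Section \ref{sec:concepts} contains notation and an entropy formula for the
maximum. The algorithm, which enumerates short sequences of power steps and
diagonal scalings, is described in Section \ref{sec:alg}. The main part of
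the analysis is in Section \ref{sec:states}. There we let the sequence
depend on a random index drawn from the unknown solution, and gradually
lower the price of revealing information about that index. The main
theorems are proved in Section \ref{sec:main}. In Section \ref{sec:graphs}
we treat the tensors of \cite{ed20}, and in Section \ref{sec:examples} we
give examples. The algorithm is of theoretical interest only. We do not
obtain a quasi-polynomial approximation scheme for \eqref{eq:sigma} without
any assumption on the solution.

To our knowledge, the best published multiplicative guarantee for
nonnegative tensors is that of Bhattiprolu et al.\ \cite{bgglt17}, cf.\
the discussion in \cite{thz26}. It is a factor $O((n/q)^{d/4-1/2})$ in time
$n^{O(q)}$, so that a constant factor requires exponential time. Barak,
Kelner, and Steurer \cite{bks14} give a quasi-polynomial algorithm for
nonnegative tensors, whose error is $\eps$ times the spectral norm of a
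matrix unfolding. In \cite{vkkv05} the error is $\eps$ times the Frobenius
norm. These norms can exceed $\sigma(\cA)$ by a power of $n$, even when the
solution vectors are constant (Example \ref{ex:triangle}). Approximation
schemes for other special classes are given in \cite{bh15,hjl22}, and
recent work on matrix $p\to q$ norms is found in \cite{abh26,ht26}. For
tensors with both signs, a delocalized solution is believed to be hard to
find \cite{wem19}.

Several ingredients of our proof are known. Guessing a few indices of the
solution and propagating them is the idea of the densest subgraph algorithm
in \cite{bccfv10}. Entropy is used to measure the progress made by
conditioning in \cite{bks14,brs11}, and rapidly changing tolerances occur
in the strong regularity lemma \cite{afks00}. The new element is the sweep
of Proposition \ref{prop:sweep}, whose error is proportional to the
divergence between the solution and the starting point, and not to
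$\log n$.

\section{Tensor Concepts and Preliminaries}
\label{sec:concepts}Tensors are denoted by calligraphic letters. Throughout,
$\cA\in\RR^{n_1\times\cdots\times n_d}$ is nonnegative and nonzero,
$d\geq2$, and $n=\max_jn_j\geq3$. The elements of $\cA$ are $a_i$, where
$i=(i_1,\ldots,i_d)$. Unless otherwise indicated, vector norms are
Euclidean and matrix norms are spectral. Logarithms are natural, and powers
and quotients of vectors are elementwise, as is the product $x\circ f$.

\subsection{Multilinear Forms and Norms}

We write
\[
 \tmr{\cA}{x_1,\ldots,x_d}=\sum_i a_i\,x_1(i_1)\cdots x_d(i_d),
\]
or $\cA(x)$ for short. The quantity \eqref{eq:sigma}, which is defined for
all real tensors, is the \emph{spectral norm}. For a nonnegative tensor the
maximum is attained at nonnegative unit vectors, and such a maximizer is
called a \emph{solution}. Our guarantees concern the value $\cA(x)$, i.e.,
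the norm of the core tensor, and not the relative size of the residual.

It is convenient to allow other norms as well. Let $1\leq p_j<\infty$ and
$b_j=1/p_j$. A nonnegative unit vector in the $p_j$-norm can be written
$q_j^{b_j}$, where $q_j$ is a probability vector. Thus we want to maximize
\begin{equation}\label{eq:v}
 v(q)=\sum_i a_i\prod_{j=1}^d q_j(i_j)^{b_j},\qquad q=(q_1,\ldots,q_d).
\end{equation}
Problem \eqref{eq:sigma} is the \emph{Euclidean case}
$b_1=\cdots=b_d=1/2$.

\subsection{Entropy and Divergence}

A nonnegative tensor $\nu$ whose elements sum to 1 is identified with a
probability distribution on the multi-indices. Its mode-$j$
\emph{marginal} $\nu_j$ is the vector of the sums of its $j$-slices. We use
the entropy $H(\nu)=-\EE_\nu\log\nu$ and the divergence
$\KL{\nu}{\mu}=\EE_\nu\log(\nu/\mu)$. In addition to the chain rule, and the
fact that conditioning does not increase entropy \cite{ct06}, we need the
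standard inequalities
\begin{align}
 \KL{\nu}{\mu}&\geq\KL{\nu_j}{\mu_j}\geq\|\sqrt{\nu_j}-\sqrt{\mu_j}\|^2,
 \label{eq:hell}\\
 \EE_\nu\log f&\leq\KL{\nu}{\mu}+\log\EE_\mu f,\qquad f\geq0.
 \label{eq:dv}
\end{align}

\subsection{An Entropy Formula for the Maximum}

If $v(q)>0$, let $\cG(q)$ be the distribution with elements
$a_i\prod_jq_j(i_j)^{b_j}/v(q)$. For a distribution $\nu$ on the support of
$\cA$, put
\begin{equation}\label{eq:Theta}
 \Theta(\nu)=\EE_\nu\log a+H(\nu)-\sum_jb_jH(\nu_j).
\end{equation}
The following duality is well known, see, e.g., \cite{ag76,cce09}.

\begin{lemma}\label{lem:dual}
If the support of $\nu$ is contained in that of $\cG(q)$, then
\begin{equation}\label{eq:identity}
 \log v(q)=\Theta(\nu)+\KL{\nu}{\cG(q)}-\sum_jb_j\KL{\nu_j}{q_j}.
\end{equation}
Consequently, $\max_q\log v(q)=\max_\nu\Theta(\nu)$.
\end{lemma}

\begin{proof}
Insert the definition of $\cG(q)$ in $\KL{\nu}{\cG(q)}$ and use
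$-\EE_{\nu_j}\log q_j=H(\nu_j)+\KL{\nu_j}{q_j}$. This gives
\eqref{eq:identity}. With $\nu=\cG(q)$ we get
$\log v(q)\leq\Theta(\nu)$, and with $q_j=\nu_j$ we get
$\log v(q)\geq\Theta(\nu)$.
\end{proof}

\section{Power Steps and Diagonal Scaling}
\label{sec:alg}

Let $\pi=(\pi_1,\ldots,\pi_d)$ be given positive probability vectors, and
put
\[
 \Lambda=\max_{j,t}\,\log(1/\pi_j(t))\geq\log n>1.
\]
For uniform vectors $\Lambda=\log n$.

Starting from $\cQ^0=\cG(\pi)$, we generate distributions
$\cQ^1,\cQ^2,\ldots$. Each one is obtained from any earlier ones, here
called $\cQ$ and $\cQ'$, by one of three steps.

\begin{description}
\item[\textbf{Power step.}] Form $\cG(\cQ_1,\ldots,\cQ_d)$ from the
marginals of $\cQ$.
\item[\textbf{Scaling step.}] Scale the $j$-slices of $\cQ$ to match the
marginal of $\cQ'$. On the support of $\cQ$ the result has the elements
\begin{equation}\label{eq:scale}
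 \frac{\cQ(i)\,\cQ'_j(i_j)}{\omega\,\cQ_j(i_j)},\qquad
 \omega=\sum_{t:\,\cQ_j(t)>0}\cQ'_j(t)\leq1,
\end{equation}
and elsewhere it is zero. The step is allowed if $\omega>0$.
\item[\textbf{Restriction step.}] Keep one nonzero slice of $\cQ$, set all
other elements to zero, and normalize the sum to 1.
\end{description}

The scaling step is that of iterative proportional fitting \cite{cs75}. A
\emph{program} of length $\ell$ is a list of $\ell$ allowed steps, each with
its arguments (positions of the earlier tensors, mode, and slice index).
The last tensor produced by a program $P$ is denoted $\cQ_P$.

\begin{algorithm}
\caption{Search over short programs}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $\cA$, $b_1,\ldots,b_d$, $\pi$, and an integer
$L\geq d$.
\STATE \textbf{1.} Form the \emph{list} consisting of $\pi$ and the
$d$-tuples of marginals of $\cQ_P$, for all programs $P$ of length at most
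$L$.
\STATE \textbf{2.} Return a member $q$ of the list with the largest $v(q)$,
and put $\tau=\log v(q)$.
\end{algorithmic}
\end{algorithm}

There are at most $L+dL(L+n)$ choices for each step, and a step requires
$O(dn^d)$ operations, where a real power counts as one operation. Thus the
algorithm uses
\begin{equation}\label{eq:cost}
 (Ln)^{O(L)}
\end{equation}
operations, which is quasi-polynomial when $L=(\log n)^{O(1)}$. Since $d$
restriction steps isolate any nonzero element of $\cA$, we also have
\begin{equation}\label{eq:maxel}
 \log a_i\leq\tau\quad\mbox{for all } i.
\end{equation}

\section{Random Programs}
\label{sec:states}

In this section $\mu$ is a fixed distribution on the support of $\cA$. It
represents the unknown solution, and it is used only in the analysis.

\subsection{States}

A \emph{state} $S$ is a joint distribution of a multi-index $Z$ and a
program $P$, such that $Z$ has distribution $\mu$, $P$ has a fixed length
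$\ell(S)$, and $\cQ_P(Z)>0$ with probability 1. Let $\nu_P$ be the
conditional distribution of $Z$ given $P$, and define
\begin{align*}
 h(S)&=\EE H(\nu_P)=H(Z\mid P), & k(S)&=\EE\KL{\nu_P}{\cQ_P},\\
 h_j(S)&=\EE H((\nu_P)_j)=H(Z_j\mid P), &
 k_j(S)&=\EE\KL{(\nu_P)_j}{(\cQ_P)_j}.
\end{align*}
Thus $h$ is the remaining uncertainty about $Z$, and $k$ measures how far
the computed tensor is from the true conditional distribution. We have
$0\leq h\leq d\Lambda$, $0\leq h_j\leq\Lambda$, and
\begin{equation}\label{eq:cross}
 h+k=-\EE\log\cQ_P(Z),\qquad h_j+k_j=-\EE\log(\cQ_P)_j(Z_j).
\end{equation}
A state $S'$ is an \emph{extension} of $S$ if truncating its program to
length $\ell(S)$ gives the joint distribution $S$. This relation is
transitive, and $h$ and $h_j$ do not increase under extension.

The state with the empty program is denoted $S_{-1}$. Since
$\log v(\pi)\leq\tau$, Lemma \ref{lem:dual} gives
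\begin{equation}\label{eq:kinit}
 k(S_{-1})\leq\tau-\Theta(\mu)+\sum_jb_j\KL{\mu_j}{\pi_j}.
\end{equation}
We will also write
\[
 \Theta(S)=\EE\,\Theta(\nu_P)=\EE_\mu\log a+h(S)-\sum_jb_jh_j(S).
\]

\subsection{Saturation}

A program can make $k$ small by revealing $Z$. We charge a price
$\alpha>0$ for information about $Z$, and a price $\lambda>0$ for each
step. Put
\[
 F(\alpha,S)=\alpha h(S)-k(S),\qquad F_j(\alpha,S)=\alpha h_j(S)-k_j(S).
\]

\begin{definition}
A state $S$ is $(\alpha,\lambda)$-saturated if every extension $S'$
satisfies
$F(\alpha,S')\leq F(\alpha,S)+\lambda\,(\ell(S')-\ell(S))$.
\end{definition}

Every state has an extension that maximizes
$F(\alpha,\cdot)-\lambda\ell(\cdot)$ among its extensions. Indeed,
$F\leq\alpha d\Lambda$, so only finitely many lengths need to be
considered. For each length the extensions form a nonempty compact
polytope, on which $F$ is continuous. By transitivity, a maximizer is
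saturated.

Saturation is a statement about the whole multi-index. The scaling step
makes it control each mode separately.

\begin{lemma}\label{lem:sat}
Let $S$ be $(\alpha,\lambda)$-saturated.
\begin{enumerate}
\item[(i)] If $S'$ extends $S$ by $m$ steps, then
$F_j(\alpha,S')\leq F_j(\alpha,S)+2\lambda m$ for all $j$.
\item[(ii)] $k_j(S)\leq\alpha h_j(S)+\lambda$ for all $j$.
\item[(iii)] If $\ell(S)\leq L$, then
$\Theta(S)+k(S)-\sum_jb_jk_j(S)\leq\tau+\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume that $m\geq1$. Draw $(Z,P)$ according to $S$. Then draw a
continuation $P'$ of $P$ from the conditional distribution, under $S'$, of
the whole program given its first $\ell(S)$ steps and $Z_j$. This is done
without using the other coordinates of $Z$. Then $(Z_j,P')$ has the same
distribution as under $S'$, and $P'$ and $Z$ are conditionally independent
given $(Z_j,P)$.

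Append to $P'$ the mode-$j$ scaling step with $\cQ=\cQ_P$ and
$\cQ'=\cQ_{P'}$. With probability 1 we have $\cQ(Z)>0$ and
$\cQ'_j(Z_j)>0$, so the step is allowed and its result is positive at $Z$.
We have obtained an extension $S''$ of $S$ by $m+1$ steps. By the chain
rule,
\[
 h(S'')=H(Z_j\mid P')+H(Z\mid Z_j,P)=h_j(S')+h(S)-h_j(S).
\]
From \eqref{eq:scale} and \eqref{eq:cross}, since $\omega\leq1$,
\[
 (h+k)(S'')\leq(h_j+k_j)(S')+(h+k)(S)-(h_j+k_j)(S).
\]
Subtraction gives $k(S'')\leq k_j(S')+k(S)-k_j(S)$. Hence
\[
 F_j(\alpha,S')-F_j(\alpha,S)\leq F(\alpha,S'')-F(\alpha,S)
 \leq\lambda(m+1)\leq2\lambda m .
\]

(ii) Append to $P$ the restriction of $\cQ_P$ to the $j$-slice with index
$Z_j$. The new program records $Z_j$, so $h$ and $k$ are replaced by
$h-h_j$ and $k-k_j$. Saturation gives $-F_j(\alpha,S)\leq\lambda$.

(iii) Append a power step, and call the new state $S^+$. Then $h$ is
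unchanged, and so $k(S)\leq k(S^+)+\lambda$. The tuple $q$ of marginals of
$\cQ_P$ is on the list, whence $\log v(q)\leq\tau$. Applying
\eqref{eq:identity} to $q$ and $\nu_P$ and averaging over $P$, we get
$k(S^+)\leq\tau-\Theta(S)+\sum_jb_jk_j(S)$.
\end{proof}

\subsection{Lowering the Price of Information}

Let $0<\gamma\leq1$, $\alpha_0\geq1$, and $0<\eta\leq1$. Define
\begin{equation}\label{eq:param}
 R=\left\lceil\frac{\log(\alpha_0d\Lambda/\eta)}{\log(1+\gamma)}\right\rceil,
 \qquad
 \alpha_r=\frac{\alpha_0}{(1+\gamma)^r},\qquad
 \lambda_r=\frac{\eta}{d}\,(2d+1)^{r-R}.
\end{equation}
For $r=0,1,\ldots,R$, let $S_r$ maximize
$F(\alpha_r,\cdot)-\lambda_r\ell(\cdot)$ among the extensions of $S_{r-1}$.
We call this sequence a \emph{sweep}. Along the sweep information becomes
cheaper, while steps become more expensive.

Put $\Delta_r=k(S_{r-1})-k(S_r)$. For arbitrary weights
$\beta_1,\ldots,\beta_d\in[0,1]$, which need not be equal to the $b_j$, let
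\begin{gather*}
 G_r=h(S_r)-\sum_j\beta_jh_j(S_r),\qquad
 X_r=\sum_j\beta_jk_j(S_r)-k(S_r),\\
 \Psi_r(\alpha)=\alpha G_r+X_r=F(\alpha,S_r)-\sum_j\beta_jF_j(\alpha,S_r).
\end{gather*}

\begin{proposition}\label{prop:sweep}
A sweep satisfies
\begin{align}
 \Delta_r&\geq\alpha_r\,(h(S_{r-1})-h(S_r))\geq0, && 0\leq r\leq R,
 \label{eq:s1}\\
 \Psi_r(\alpha_{r-1})&\geq\Psi_{r-1}(\alpha_{r-1})-2\gamma\Delta_r,
 && 1\leq r\leq R,\label{eq:s2}\\
 X_R&\leq2\eta.\label{eq:s3}
\end{align}
If $k(S_{-1})\leq d\Lambda$, then all its programs have length at most
\begin{equation}\label{eq:length}
 (d^2\Lambda/\eta)\,(2d+1)^R .
\end{equation}
\end{proposition}

\begin{proof}
Put $m_r=\ell(S_r)-\ell(S_{r-1})$ and $J_r=h(S_{r-1})-h(S_r)\geq0$. Since
$S_{r-1}$ is a competitor in the definition of $S_r$,
\begin{equation}\label{eq:comp1}
 \Delta_r-\alpha_rJ_r\geq\lambda_rm_r .
\end{equation}
This proves \eqref{eq:s1}. It also shows that
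$\lambda_0\ell(S_R)\leq\sum_r\Delta_r\leq k(S_{-1})$, which gives
\eqref{eq:length}.

Now let $r\geq1$. The saturation of $S_{r-1}$ gives
$\Delta_r-\alpha_{r-1}J_r\leq\lambda_{r-1}m_r$. Subtracting this from
\eqref{eq:comp1} we obtain
\begin{equation}\label{eq:comp2}
 2d\lambda_{r-1}m_r\leq\gamma\alpha_rJ_r\leq\gamma\Delta_r .
\end{equation}
By \eqref{eq:s1},
\[
 F(\alpha_{r-1},S_r)-F(\alpha_{r-1},S_{r-1})
 =\Delta_r-(1+\gamma)\alpha_rJ_r\geq-\gamma\Delta_r,
\]
and by Lemma \ref{lem:sat}(i) and \eqref{eq:comp2},
\[
 \sum_j\beta_j\bigl(F_j(\alpha_{r-1},S_r)-F_j(\alpha_{r-1},S_{r-1})\bigr)
 \leq2d\lambda_{r-1}m_r\leq\gamma\Delta_r .
\]
Together these give \eqref{eq:s2}. Finally, Lemma \ref{lem:sat}(ii) shows
that $k_j(S_R)\leq\alpha_R\Lambda+\lambda_R\leq2\eta/d$, and \eqref{eq:s3}
follows.
\end{proof}

Note that the losses in \eqref{eq:s2} add up to at most $2\gamma k(S_{-1})$,
however many stages the sweep has.

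\section{Best Approximation of Nonnegative Tensors}
\label{sec:main}

In this section $C$ denotes a sufficiently large absolute constant, and
\begin{equation}\label{eq:L}
 L_1=\Bigl\lceil\Bigl(\frac{d\Lambda}{\delta\eps}\Bigr)^{C\delta^{-1}\log d}
 \Bigr\rceil,\qquad
 L_2=\Bigl\lceil\Bigl(\frac{d\Lambda}{\delta\eps}\Bigr)^{C\delta^{-2}\log d}
 \Bigr\rceil,\qquad 0<\delta,\eps\leq1 .
\end{equation}
If $d$ and $\delta$ are fixed, and $\Lambda$ and $1/\eps$ are at most
$(\log n)^{O(1)}$, then by \eqref{eq:cost} Algorithm \ref{alg:main} runs in
quasi-polynomial time with either length.

\subsection{Arbitrary Nonnegative Tensors}

By Lemma \ref{lem:dual}, an exact algorithm would give
$\tau\geq\Theta(\mu)$ for all $\mu$. Algorithm \ref{alg:main} does so up to
a small multiple of the divergence from the starting point.

\begin{proposition}\label{prop:main}
Let $L\geq L_1$. Then every distribution $\mu$ on the support of $\cA$
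satisfies
\[
 \tau\geq\Theta(\mu)-\delta\sum_j\KL{\mu_j}{\pi_j}-\eps .
\]
\end{proposition}

\begin{proof}
Put $g=\Theta(\mu)-\tau$ and $K=\sum_j\KL{\mu_j}{\pi_j}\leq d\Lambda$. We
may assume that $g>0$, and then $k(S_{-1})\leq K$ by \eqref{eq:kinit}. Take
a sweep with $\gamma=\delta/6$, $\alpha_0=1/\gamma$, and $\eta=\eps/8$.
Then $R=O(\delta^{-1}\log(d\Lambda/(\delta\eps)))$, so \eqref{eq:length} is
at most $L_1$.

Choose $\beta_j=b_j$, so that $\Theta(S_r)=\EE_\mu\log a+G_r$, and consider
\begin{equation}\label{eq:Phi}
 \Phi_r(\alpha)=\frac{\alpha(\Theta(S_r)-\tau)+X_r}{1+\alpha}
 =X_r+\frac{\alpha}{1+\alpha}\,\bigl(\Theta(S_r)-X_r-\tau\bigr).
\end{equation}
By Lemma \ref{lem:sat}(iii) the last parenthesis is at most
$\lambda_r\leq\eta$. With $u_r=\alpha_r/(1+\alpha_r)$, the second
expression in \eqref{eq:Phi} therefore gives
\[
 \Phi_r(\alpha_r)\geq\Phi_r(\alpha_{r-1})-\eta\,(u_{r-1}-u_r).
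\]
The first expression shows that
$\Phi_r-\Phi_{r-1}=(\Psi_r-\Psi_{r-1})/(1+\alpha)$, so \eqref{eq:s2} gives
\[
 \Phi_r(\alpha_{r-1})\geq\Phi_{r-1}(\alpha_{r-1})-2\gamma\Delta_r .
\]
Summation over $r=1,\ldots,R$ yields
\begin{equation}\label{eq:sum}
 \Phi_0(\alpha_0)\leq\Phi_R(\alpha_R)+2\gamma K+\eta .
\end{equation}

It remains to estimate the two ends. By \eqref{eq:maxel},
$\Theta(S_R)-\tau\leq h(S_R)\leq d\Lambda$, and with \eqref{eq:s3} we get
$\Phi_R(\alpha_R)\leq\alpha_Rd\Lambda+2\eta\leq3\eta$. At the other end,
\eqref{eq:s1} and $h_j(S_0)\leq h_j(S_{-1})$ give
$\Theta(S_0)-\tau\geq g-\Delta_0/\alpha_0$. Since $X_0\geq-k(S_0)$ and
$\Delta_0+k(S_0)=k(S_{-1})\leq K$,
\[
 \Phi_0(\alpha_0)\geq\frac{\alpha_0g-K}{1+\alpha_0}\geq\frac g2-\gamma K .
\]
Inserting these estimates in \eqref{eq:sum} we get
$g\leq6\gamma K+8\eta=\delta K+\eps$.
\end{proof}

The proposition has a formulation without entropies. Define
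\[
 \|f\|_{p_j,\pi_j}=\Bigl(\sum_t\pi_j(t)|f(t)|^{p_j}\Bigr)^{1/p_j},\qquad
 N_p(\cA)=\max_{\|f_j\|_{p_j,\pi_j}=1}\cA(f).
\]
For $d=2$ these quantities include the hypercontractive norms of Markov
operators.

\begin{theorem}\label{thm:general}
Let $\cA$ be nonnegative, let $0<\delta<\min_j1/p_j$, and define
$1/p_j'=1/p_j-\delta$. In $(L_1n)^{O(L_1)}$ operations one can compute
nonnegative vectors $f_j$ with $\|f_j\|_{p_j,\pi_j}=1$ such that
\[
 e^{-\eps}N_{p'}(\cA)\leq\cA(f)\leq N_p(\cA).
\]
\end{theorem}

\begin{proof}
Run Algorithm \ref{alg:main} on the tensor with elements
$a_i\prod_j\pi_j(i_j)^{-b_j}$, and put $f_j=(q_j/\pi_j)^{b_j}$. Then
$\|f_j\|_{p_j,\pi_j}=1$ and $\cA(f)=e^\tau$. For the scaled tensor the
functional \eqref{eq:Theta} equals
$\EE_\mu\log a+H(\mu)+\sum_jb_j\KL{\mu_j}{\pi_j}$. Proposition
\ref{prop:main} gives
\[
 \tau+\eps\geq\max_\mu\Bigl(\EE_\mu\log a+H(\mu)
 +\sum_j(b_j-\delta)\KL{\mu_j}{\pi_j}\Bigr).
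\]
The same scaling with the exponents $b_j-\delta$, together with Lemma
\ref{lem:dual}, shows that the right hand side is $\log N_{p'}(\cA)$.
\end{proof}

\subsection{Delocalized Solutions}

From now on the algorithm is run in the Euclidean case, unless otherwise
stated. We identify a member $q$ of the list with the unit vectors
$y_j=\sqrt{q_j}$. For a unit vector $x_j$, let
\[
 M(x_j)=\sum_t x_j(t)^4/\pi_j(t)\geq1 .
\]
For uniform $\pi_j$ this is $n_j\|x_j\|_4^4$. In graph applications one may
instead take $\pi_j$ proportional to the degrees.

\begin{theorem}\label{thm:deloc}
Let $\delta\leq1/4$ and $L\geq L_1$. The output $y$ of Algorithm
\ref{alg:main} satisfies
\begin{equation}\label{eq:deloc}
 \cA(y)\geq e^{-\eps}\,\cA(x)\prod_jM(x_j)^{-\delta}
\end{equation}
for all nonnegative unit vectors $x_1,\ldots,x_d$.

In particular, let $d$, $\eps$, and $M\geq2$ be fixed, and assume that
$\cA$ has a solution with $n_j\|x_j\|_4^4\leq M$ for all $j$. Then unit
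vectors with $\cA(y)\geq e^{-2\eps}\sigma(\cA)$ can be computed in
quasi-polynomial time.
\end{theorem}

\begin{proof}
Assume that $\cA(x)>0$, and put $q_j=x_j^2$ and $\mu=\cG(q)$. By
\eqref{eq:identity},
\[
 \Theta(\mu)=\log\cA(x)+\tfrac12\sum_j\KL{\mu_j}{q_j}.
\]
Inequality \eqref{eq:dv}, applied to the function $q_j/\pi_j$, gives
\[
 \KL{\mu_j}{\pi_j}=\KL{\mu_j}{q_j}+\EE_{\mu_j}\log(q_j/\pi_j)
 \leq2\KL{\mu_j}{q_j}+\log M(x_j).
\]
Since $2\delta\leq1/2$, \eqref{eq:deloc} follows from Proposition
\ref{prop:main}. For the last statement take uniform $\pi$ and
$\delta=\min(1/4,\eps/(d\log M))$.
\end{proof}

\subsection{Stable Solutions}

A localized solution may be very far from $\pi$. We now show that it can
still be found, provided that it is optimal with a margin.

\begin{definition}\label{def:stable}
Let $0<\delta\leq1$ and $p=2/(1+\delta)$. A solution $x$ for a nonzero,
nonnegative tensor $\cC$ is called $\delta$-stable if, for all nonnegative
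vectors $f_j$,
\begin{equation}\label{eq:stable}
 \tmr{\cC}{x_1\circ f_1,\ldots,x_d\circ f_d}\leq
 \sigma(\cC)\prod_j\Bigl(\sum_tx_j(t)^2f_j(t)^p\Bigr)^{1/p}.
\end{equation}
\end{definition}

With $p=2$, \eqref{eq:stable} holds for every solution. With $p<2$ it is a
hypercontractive inequality, which here plays the role of a gap condition.
It involves only the elements of $\cC$ on the support of $x$. In the next
theorem the rest of the tensor is arbitrary, and it may contain any number
of competing local maxima.

\begin{theorem}\label{thm:stable}
Let $0\leq\cC\leq\cA$ elementwise, let $x$ be a $\delta$-stable solution for
$\cC$, and let $L\geq L_2$. Put
\[
 \rho=\max(0,\tau-\log\sigma(\cC))\leq\log(\sigma(\cA)/\sigma(\cC)).
\]
Then the list of Algorithm \ref{alg:main} has a member $y$ with
\begin{equation}\label{eq:close}
 \|y_j-x_j\|^2\leq\eps+8\rho/\delta,\qquad j=1,\ldots,d,
\end{equation}
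and the output has the value $e^\tau\geq(1-d\sqrt\eps)\,\sigma(\cC)$.

In particular, if $d$ and $\delta$ are fixed and $\cA$ has a
$\delta$-stable solution, then $\sigma(\cA)$ is attained within any fixed
relative error in quasi-polynomial time.
\end{theorem}

\begin{proof}
We may assume that $\rho\leq1$, since otherwise both claims are trivial. Let
$\mu(i)=c_i\prod_jx_j(i_j)/\sigma(\cC)$. The first order conditions for a
solution state that $\mu_j=x_j^2$. Thus \eqref{eq:identity}, applied to
$\cC$, and $a_i\geq c_i$ give $\Theta(\mu)\geq\log\sigma(\cC)$. It follows
that $\tau-\Theta(\mu)\leq\rho$, and, by \eqref{eq:kinit}, that
$k(S_{-1})\leq1+d\Lambda/2\leq d\Lambda$.

Put $\beta=(1+\delta)/2$. Let $\nu$ be a distribution on the support of
$\mu$, and take $f_j=(\nu_j/\mu_j)^\beta$ on the support of $\mu_j$. Then
\eqref{eq:stable} reads $\EE_\mu\prod_jf_j\leq1$, and \eqref{eq:dv} gives
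\begin{equation}\label{eq:entstable}
 \beta\sum_j\KL{\nu_j}{\mu_j}\leq\KL{\nu}{\mu}.
\end{equation}

Take a sweep with
\[
 \gamma=\frac\delta4,\qquad\eta=\frac{\delta\eps}{18},\qquad
 \alpha_0=(1+\gamma)^s,\qquad
 s=\Bigl\lceil\frac{56}{\delta^2}\log\frac{d\Lambda}{\eta}\Bigr\rceil,
\]
and use the weights $\beta_j=\beta$. Then $\alpha_s=1$ and
$s\leq R=O(\delta^{-2}\log(d\Lambda/(\delta\eps)))$, so \eqref{eq:length}
is at most $L_2$. The information revealed in the state $S_r$ is
\[
 I_r=h(S_{-1})-h(S_r)=\EE\KL{\nu_P}{\mu}.
\]
The corresponding formula holds in each mode. Averaging
\eqref{eq:entstable} with $\nu=\nu_P$, we therefore get
\begin{equation}\label{eq:G}
 -I_r\leq G_r-G_{-1}\leq0 .
\end{equation}

By \eqref{eq:G}, the function
$\Psi_r(\alpha)-\alpha G_{-1}=\alpha(G_r-G_{-1})+X_r$ does not decrease when
$\alpha$ is lowered. By \eqref{eq:s2}, its value at $\alpha_r$ decreases by
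at most $2\gamma\Delta_{r+1}$ when $S_r$ is replaced by $S_{r+1}$.
Following it from stage $r$ to stage $R$, and using \eqref{eq:s3} and
\eqref{eq:G} at the two ends, we find
$X_r-\alpha_rI_r\leq2\eta+2\gamma k(S_r)$, i.e.,
\begin{equation}\label{eq:up}
 \beta\sum_jk_j(S_r)\leq(1+2\gamma)k(S_r)+\alpha_rI_r+2\eta .
\end{equation}
On the other hand, $\Theta(S_r)\geq\Theta(\mu)-I_r$, so Lemma
\ref{lem:sat}(iii) gives
\begin{equation}\label{eq:down}
 k(S_r)\leq\tfrac12\sum_jk_j(S_r)+I_r+\rho+\eta .
\end{equation}
Multiply \eqref{eq:down} by $1+\delta\leq2$ and insert \eqref{eq:up}. The
result is $(\delta/2)k(S_r)\leq(\alpha_r+2)I_r+2\rho+4\eta$. Define
\[
 V_r=k(S_r)+\alpha_rI_r,\qquad V_*=(4\rho+8\eta)/\delta .
\]
For $r\leq s$ we have $\alpha_r\geq1$, and the last inequality implies
\begin{equation}\label{eq:V1}
 \delta\,(V_r-V_*)\leq7\alpha_rI_r .
\end{equation}

From \eqref{eq:s1} we have $V_0\leq k(S_{-1})\leq d\Lambda$ and
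\[
 V_{r+1}\leq k(S_r)+\alpha_{r+1}I_r\leq V_r-(\gamma/2)\,\alpha_rI_r .
\]
Together with \eqref{eq:V1} this gives
$V_{r+1}-V_*\leq(1-\delta^2/56)(V_r-V_*)$ for $r<s$, and hence
$V_s\leq V_*+\eta$. Since $\alpha_s=1$, some program $P$ in the state $S_s$
satisfies
\[
 \KL{\nu_P}{\cQ_P}+\KL{\nu_P}{\mu}\leq V_*+\eta .
\]
Let $y_j=\sqrt{(\cQ_P)_j}$. By \eqref{eq:hell} and the triangle inequality,
$\|y_j-x_j\|^2\leq2(V_*+\eta)\leq(8\rho+18\eta)/\delta$, which is
\eqref{eq:close}.

Finally, if $e^\tau<\sigma(\cC)$, then $\rho=0$. Replacing $x_j$ by $y_j$
in one mode at a time, we obtain
$e^\tau\geq\cA(y)\geq\cC(y)\geq(1-d\sqrt\eps)\,\sigma(\cC)$.
\end{proof}

If a positive and stable solution has been found by some other method, then
its global optimality can be certified.

\begin{corollary}\label{cor:cert}
Let $x_j$ be positive unit vectors, and put $\pi_j=x_j^2$. In
$(L_1n)^{O(L_1)}$ operations one can compute a number $U$ such that
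$U\geq\sigma(\cA)$. If $x$ is a $\delta$-stable solution for $\cA$, then
also $U\leq e^\eps\cA(x)$.
\end{corollary}

\begin{proof}
Let $\widehat\cA$ have the elements $a_i\prod_jx_j(i_j)$, so that
$N_2(\widehat\cA)=\sigma(\cA)$. Apply Theorem \ref{thm:general} to
$\widehat\cA$, with $p_j=2/(1+\delta)$ and with $\delta/2$ in place of
$\delta$; the latter only changes the constant $C$. Then $p_j'=2$, and
$U=e^\eps\widehat\cA(f)$ satisfies
$\sigma(\cA)\leq U\leq e^\eps N_p(\widehat\cA)$. For a $\delta$-stable
solution, $N_p(\widehat\cA)=\cA(x)$.
\end{proof}

\section{Sequences of Graphs and Tensors that are Close to Reducible}
\label{sec:graphs}

We now return to the 3-tensors of \cite{ed20}. The vectors $\pi_j$ are
uniform.

\subsection{One Delocalized Vector}

Let the 3-slices $A_1,\ldots,A_{n_3}$ be adjacency matrices, e.g., one for
each day. The vectors in the first two modes may be concentrated on a few
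vertices, while the vector $w$ in the third mode is spread over many days.
Put $A(w)=\sum_tw(t)A_t$, so that $\sigma(\cA)=\max_{\|w\|=1}\|A(w)\|$.

\begin{proposition}\label{prop:one}
Let $\cA$ be a nonnegative 3-tensor, $0<\delta\leq1/4$, and $0<\eps\leq1$.
One can compute a nonnegative unit vector $y$ such that
\[
 \|A(y)\|\geq e^{-2\eps}\,(n_3\|w\|_4^4)^{-\delta}\,\|A(w)\|
\]
for all nonnegative unit vectors $w$. For fixed $\delta$ and $\eps$ the
number of operations is $\exp((\log n)^{O(\log\log n)})$.
\end{proposition}

\begin{proof}
Let $d$ be the smallest even integer with $d\geq\eps^{-1}\log n$. Define a
nonnegative tensor $\cT$ of order $d$ by
\[
 \tmr{\cT}{y_1,\ldots,y_d}=
 \trace\bigl(A(y_1)A(y_2)\tp\cdots A(y_{d-1})A(y_d)\tp\bigr).
\]
Then $\tmr{\cT}{w,\ldots,w}\geq\|A(w)\|^d$ and
$\tmr{\cT}{y_1,\ldots,y_d}\leq n\prod_j\|A(y_j)\|$. We may assume that
$n_3\geq3$, since otherwise a net on the unit sphere suffices. Theorem
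\ref{thm:deloc}, applied to $\cT$, gives unit vectors with
\[
 n\prod_j\|A(y_j)\|\geq
 e^{-\eps}(n_3\|w\|_4^4)^{-\delta d}\,\|A(w)\|^d .
\]
Take $d$th roots, and let $y$ be the $y_j$ with the largest $\|A(y_j)\|$.
Since $d=O(\log n)$, we have $L_1=(\log n)^{O(\log\log n)}$.
\end{proof}

Thus, at this cost, $\sigma(\cA)$ is attained within any fixed relative
error as soon as $n_3\|w\|_4^4$ is bounded for an optimal $w$. The slices
need not be normalized. If they are symmetric, then a unit Perron vector $u$
of $A(y)$ gives the (1,2)-symmetric approximation $(u,u,y)$, with the value
$\|A(y)\|$.

\subsection{Two Hidden Blocks}

Let $\cC_1$ and $\cC_2$ be nonnegative 3-tensors supported on two unknown
blocks, whose index sets are disjoint in every mode. The blocks may be
arbitrarily small. Solutions $x^{(1)}$ and $x^{(2)}$ for the two tensors
vanish outside their blocks, so they are in indicator form in the
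terminology of \cite{ed20}.

\begin{proposition}\label{prop:blocks}
Let $\cA=\cC_1+\cC_2+\cE$, where $\sigma(\cC_1)=\sigma(\cC_2)=1$, the
solutions $x^{(1)}$ and $x^{(2)}$ are $\delta$-stable, $\cE\geq0$, and
$\sigma(\cE)\leq\theta$. Put $\zeta=(\eps+8\theta/\delta)^{1/2}$. For
$L=L_2$, the list has members $y^{(1)}$ and $y^{(2)}$ with
$\|y_j^{(l)}-x_j^{(l)}\|\leq\zeta$ for all $j$ and $l$. By testing all pairs
from the list one finds a rank-$(2,2,2)$ approximation whose core tensor
has Frobenius norm at least $\sqrt2\,(1-3\zeta(1+\theta))$.
\end{proposition}

\begin{proof}
Split each of three unit vectors into its parts on the two blocks and a
remainder. The Cauchy-Schwarz inequality then gives
$\sigma(\cC_1+\cC_2)\leq1$. Hence $\sigma(\cA)\leq1+\theta$, and Theorem
\ref{thm:stable} applies to each $\cC_l$ with $\rho\leq\theta$.

Let $W_j$ be the orthogonal projection onto a two-dimensional subspace that
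contains $y_j^{(1)}$ and $y_j^{(2)}$. Then
$\|W_jx_j^{(l)}-x_j^{(l)}\|\leq\zeta$, and therefore
\[
 \tmr{\cA}{W_1x_1^{(l)},W_2x_2^{(l)},W_3x_3^{(l)}}
 \geq1-3\zeta(1+\theta),\qquad l=1,2 .
\]
These are the inner products of the projected tensor with two orthonormal
rank-one tensors, and the bound follows.
\end{proof}

The exact indicator vectors give the core norm $\sqrt2$ for $\cC_1+\cC_2$.
If they form a best rank-$(2,2,2)$ approximation of that tensor, as in the
situation studied in \cite[Section 5]{ed20}, then the optimal core norm for
$\cA$ is at most $\sqrt2+\sqrt8\,\theta$. For small $\eps$ and
$\theta/\delta$, the computed core norm is then close to the global
optimum. The perturbation needs to be small only in the spectral norm, and
it may contain almost all the nonzero elements of $\cA$.

\section{Examples}
\label{sec:examples}

We give two analytic examples. The first shows that delocalization does not
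make the additive bounds of Section \ref{sec:intro} useful, and that it
does not imply stability. The second exhibits sparse tensors with stable,
localized solutions.

\begin{example}\label{ex:triangle}
Let $n=m^2$, identify vectors with $m\times m$ matrices, and let
$\tmr{\cA}{X,Y,W}=\trace(XYW)$. Then $\sigma(\cA)=1$, and the constant
vectors are a solution. The Frobenius norm of $\cA$ is $n^{3/4}$, and each
matrix unfolding has the norm $n^{1/4}$. Now let $f_1$ indicate the first
row of $X$ and $f_3$ the first column of $W$, and put $f_2=1$. The two
sides of \eqref{eq:stable} become $1/m$ and $1/m^{1+\delta}$, so the
constant solution is not stable.
\end{example}

\begin{example}\label{ex:cayley}
Let $\Gamma$ be a nonempty subset of the integers modulo $m$, whose
nontrivial character sums have modulus at most $m^{-\kappa}|\Gamma|$. For
fixed $0<\kappa<1/2$, a random set of size $O(m^{2\kappa}\log m)$ can be
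used. Put $c_{ijt}=1$ if $i+j+t\in\Gamma$, and $c_{ijt}=0$ otherwise. The
3-slices are adjacency matrices of sparse regular graphs. In the Fourier
basis $\cC$ is diagonal, with elements proportional to the character sums.
It follows that the constant vectors are a solution, and that the residual
has spectral norm at most $m^{-\kappa}\sigma(\cC)$. By Lemma \ref{lem:gap}
in Appendix \ref{app:gap}, the solution is $(\kappa/2)$-stable for large
$m$.

Place this block at unknown indices in a tensor of dimension $n\gg m$, and
add any nonnegative tensor. By Theorem \ref{thm:stable}, the value
$\sigma(\cC)$ is reached within any fixed relative error in
quasi-polynomial time.
\end{example}

\section{Conclusions}
\label{sec:conclusions}

We have shown that the global optimum in the best rank-one approximation of
a nonnegative tensor of fixed order can be approached within any fixed
relative error in quasi-polynomial time, if the solution is delocalized or
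stable. For arbitrary nonnegative tensors the same holds for the normalized
$p$-norm problem, after an arbitrarily small fixed change of the exponents.
The method uses only power steps, scalings, and restrictions to slices.

Three questions are left open. We do not know whether \eqref{eq:sigma} has
a quasi-polynomial approximation scheme when the solution is neither
delocalized nor stable; our bounds would require $\delta$ of the order
$1/\log n$. Nor do we know whether polynomial time suffices in the two
cases treated here. Finally, approximations of higher multilinear rank
involve vectors with both signs, and we have treated them only close to a
reducible tensor.

\appendix

\section{A Sufficient Condition for Stability}
\label{app:gap}

We use the following case of the martingale convexity inequality of Ricard
and Xu \cite{rx16}. On any probability space, and for $1<p\leq2$,
\begin{equation}\label{eq:rx}
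 \|f\|_p^2\geq(\EE f)^2+(p-1)\|f-\EE f\|_p^2 .
\end{equation}

\begin{lemma}\label{lem:gap}
Let $x$ be a solution for a nonzero, nonnegative 3-tensor $\cC$. Let
$\cE=\cC-\sigma(\cC)\,x_1\otimes x_2\otimes x_3$ be the residual, and let
$\xi$ be the smallest positive value of $x_j(t)^2$. If $0<\delta\leq1/3$ and
$\sigma(\cE)\leq\xi^{3\delta/2}\sigma(\cC)/12$, then $x$ is
$\delta$-stable.
\end{lemma}

\begin{proof}
Assume that $\sigma(\cC)=1$. In mode $j$, expectations and norms are taken
with respect to the probability vector $x_j^2$. If some $\EE f_j=0$, then
both sides of \eqref{eq:stable} vanish. By homogeneity we can therefore
write $f_j=1+g_j$ with $\EE g_j=0$, so that $x_j\circ g_j$ is orthogonal to
$x_j$. Put $s_j=\|g_j\|_p/\sqrt2$. Since $p\geq3/2$, \eqref{eq:rx} gives
\[
 \prod_j\|f_j\|_p^2\geq\Omega:=\prod_j(1+s_j^2).
\]
Since $2/p-1=\delta$, we also have
$\|g_j\|_2\leq\xi^{-\delta/2}\|g_j\|_p=\sqrt2\,\xi^{-\delta/2}s_j$.

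Expand the left hand side of \eqref{eq:stable}. The terms containing one
$g_j$ vanish by the first order conditions. In the terms containing two or
three, $\cC$ can be replaced by $\cE$. As $2^{3/2}/12<1/4$, the left hand
side is at most $1+T/4$, where
\[
 T=s_1s_2+s_1s_3+s_2s_3+s_1s_2s_3 .
\]
The arithmetic-geometric mean inequality gives
$T\leq\sum_js_j^2+(s_1^2+s_2^2s_3^2)/2\leq\frac32(\Omega-1)$, and the
Cauchy-Schwarz inequality gives $T^2\leq4(\Omega-1)$. Thus
$(1+T/4)^2\leq\Omega$, which proves \eqref{eq:stable}.
\end{proof}

\end{document}
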